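# The fastest diversity loss in estimation of distribution algorithms with sparse Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider EDAs on $L$ binary variables which, in each generation, fit a Bayesian network to $N$ selected vectors by maximum likelihood. The structure may be chosen by any means, with at most $k$ parents per variable. Two matching results are derived for a flat landscape and $2^{L/3}\le N\le 2^L$. If $k=o(L)$, every such algorithm keeps its model nearly uniform for $N^{2/3-o(1)}$ generations with high probability. Conversely, a specially designed, time-dependent structure rule with a constant number $k_0$ of parents loses most of its diversity within $N^{2/3+o(1)}$ generations, where the decay law $(1-1/N)^t$ predicts order $N$. It follows that, for $k_0\le k=o(L)$, the population size needed for every algorithm in the class to solve the Needle problem with high probability is $2^{(3/5+o(1))L}$.

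## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly samples from a probability model, selects among the samples, and fits a new model to those selected. Each fit inherits the sampling errors of earlier generations. The model can therefore lose diversity even when the objective function gives no signal, and the population must be large enough for the search to finish first.

For independent variables this effect is well understood. Following early work of Shapiro [2], Doerr and Zheng [3] proved that a neutral frequency of UMDA leaves the middle range after $\Theta(N)$ generations in expectation. There are extensions to larger alphabets [4], and repeated fitting of a fixed exponential family is studied in [6]. Much less is known when the structure of the model changes; see the survey [5].

Shapiro [1] introduced the class SML-EDA, in which the parameters are set by maximum likelihood and the structure is arbitrary. He stated that throughout this class the expected diversity decays as $(1-1/N)^t$ on a flat landscape. From this he deduced that the Needle problem requires $N=\Omega(2^{L/2}/\sqrt L)$. He left open whether some population size can be shown to *suffice* for the whole class.

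Some restriction is needed for a useful answer. A complete network only resamples its first population, so it needs $N$ of order $2^L$. Here the number of parents is restricted to $o(L)$, which means that the model has subexponential size.

If diversity always lasted about $N$ generations, one would expect a population near $2^{L/2}$ to suffice. This paper shows that, once a sufficiently large constant number of parents is allowed, the worst-case lifetime is $N^{2/3+o(1)}$ and the correct population size is $2^{(3/5+o(1))L}$. The first result is a guarantee for every structure rule. The second is an example showing that the guarantee has the best possible exponent. The example also shows that the decay law of [1] does not hold for the whole class.

Several tools come from elsewhere. The first proof uses Huber's function [9]. The second uses the orthogonality of likelihood projections [10] and a version of the tangential cone condition of Hanke, Neubauer and Scherzer [8]. It also encodes arithmetic in conditional independence statements, as Boege [7] did for Gaussian variables. The forms needed here are proved below.

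## 2 Estimation of distribution algorithms

The search space is $\{-1,1\}^L$, and the initial model $Q_0$ is uniform. Generation $t$ consists of three steps.

1. Sample $M$ vectors independently from $Q_t$ and select $N$ of them, where $N\le M=O(N)$. Let $P_t$ be the empirical distribution of the selected vectors.
2. Choose a directed acyclic graph, with parent sets $\pi(i)$.
3. Fit it by maximum likelihood:
$$Q_{t+1}(\mathbf x)=\prod_{i=1}^L P_t(x_i\mid \mathbf x_{\pi(i)}).\tag{1}$$

The results do not depend on how unobserved parent configurations are treated.

As in [1], selection among equally fit vectors does not look at the vectors. On a flat landscape $P_t$ therefore comes from $N$ independent samples of $Q_t$. In the Needle problem all vectors but one have the same fitness, so a run coincides with a flat run until the needle is sampled.

### 2.1 SML-EDAs with few parents

**Definition 1.** *SML$(k)$ is the class of these algorithms in which every variable has at most $k$ parents. For given $L$ and $N$, the graph may be any function of $t$ and $P_t$.*

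The diversity statistic of [1] is $\frac14\sum_i(1-\mu_i^2)$, where $\mu_i$ is the mean of $x_i$. The derivation of its decay law assumes that (1) preserves the means. This can fail when two parents of a variable are not adjacent. For instance, let $(x_1,x_2)$ take the values $++$ and $--$ twice each and the other two values once each, and let $x_3=x_1x_2$. The mean of $x_3$ is $1/3$ in the population, but $0$ in the fitted network $1\to3\leftarrow2$.

We write $x_S=\prod_{i\in S}x_i$, and $|\cdot|$ for the Euclidean norm. Asymptotics are for $L\to\infty$.

## 3 A universal bound on the speed of diversity loss

Let $L\ge2$, let $\mathcal S$ be the family of nonempty sets of at most $k+1$ variables, and put $D=|\mathcal S|$. Then $D$ is polynomial in $L$ for fixed $k$, and $D=2^{o(L)}$ for $k=o(L)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every algorithm in SML$(k)$ on a flat landscape and every $T\ge1$, with probability at least $1-D^CTN^{-2/3}$,*
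$$|2^LQ_t(\mathbf x)-1|\le D^CN^{-1/6}\quad\text{for all }\mathbf x\text{ and all }t\le T.$$
*This remains true for randomized structure rules which see the whole history.*

The proof has two steps. We first find a function of the moments which no fit can increase by much, and then add the sampling noise.

In this section $O^*$ hides a factor $D^{O(1)}$. Put $\varepsilon=N^{-1/6}$. We may assume that $\varepsilon\le D^{-C_0}$ for a large constant $C_0$, since otherwise the theorem is vacuous for $C\ge4C_0$.

Let $\psi(0)=0$, and let $\psi'(z)$ be $z$ clipped to $[-\kappa,\kappa]$, where $\kappa=O^*(\varepsilon^2)$ is chosen below. For a moment vector $m=(\mathbb E\,x_S)_{S\in\mathcal S}$ define
$$\Phi(m)=\sum_{S\in\mathcal S}\left(\tfrac12m_S^2+\psi(m_S)\right)-2\sum_{\{A,B,W\}}m_Am_Bm_W .\tag{2}$$
The last sum is over unordered triples in $\mathcal S$ with $A\triangle B=W$. On the ball $|m|\le3\varepsilon$, the function $\Phi$ is $\frac12$-strongly convex, its gradient is 3-Lipschitz, and $\Phi(m)\ge|m|^2/4$.

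**Lemma 1.** *Let $P$ have moments $m$ with $|m|\le\varepsilon$. Let $Q$, with moments $q$, be its fit on any graph with at most $k$ parents per variable. Then $2^LQ=1+O^*(\varepsilon)$, $|q|\le2\varepsilon$, and*
$$\Phi(q)\le\Phi(m)+O^*(\varepsilon^6).$$

*Proof.* For $X\subseteq\pi(i)$, call the set $iX=\{i\}\cup X$ *covered*, with *head* $i$. By acyclicity a covered set has only one head. Put
$$f_i=\mathbb E_P(x_i\mid\mathbf x_{\pi(i)})=\frac{\sum_{X\subseteq\pi(i)}m_{iX}x_X}{1+\sum_{\emptyset\ne X\subseteq\pi(i)}m_Xx_X}.$$
Its Fourier coefficients are $\hat f_i(X)=m_{iX}+O^*(\varepsilon^2)$, and $2^LQ=\prod_i(1+x_if_i)$.

Let $b_W$ be the sum of $q_Aq_B$ over unordered pairs in $\mathcal S$ with $A\triangle B=W$. Let $w_W$ be the part of this sum in which $A$ and $B$ are covered and have the same head. Expand the product for $Q$ to second order. Its quadratic terms involve exactly the covered pairs with different heads, so
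$$q_S=m_S+O^*(\varepsilon^2)\ \ (S\text{ covered}),\qquad q_W=b_W-w_W+O^*(\varepsilon^3)\ \ (W\text{ uncovered}).\tag{3}$$
This gives the first two claims. Choose $\kappa$, independently of the graph, to bound $|q_W|$ for all uncovered $W$.

Put $\Delta=m-q$ and $\Delta_\emptyset=0$. Both $P$ and $Q$ have the conditional means $f_i$, so
$$\Delta_{iX}=\sum_{Y\subseteq\pi(i)}\hat f_i(Y)\Delta_{X\triangle Y}.$$
Thus $\Delta_S=O^*(\varepsilon|\Delta|)$ for covered $S$. Multiplying by $q_{iX}$ and summing also gives
$$\sum_{S\text{ covered}}q_S\Delta_S=2\sum_{W\text{ uncovered}}w_W\Delta_W+O^*(\varepsilon^3|\Delta|).$$

Now $\partial_S\Phi(q)=q_S+\psi'(q_S)-2b_S$. On covered sets the last two terms are $O^*(\varepsilon^2)$, while on uncovered sets $\psi'(q_W)=q_W$. Hence, by (3),
$$\nabla\Phi(q)\cdot\Delta=2\sum_{W\text{ uncovered}}(w_W+q_W-b_W)\Delta_W+O^*(\varepsilon^3|\Delta|)=O^*(\varepsilon^3|\Delta|).$$
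Strong convexity gives $\Phi(q)-\Phi(m)\le O^*(\varepsilon^3|\Delta|)-|\Delta|^2/4\le O^*(\varepsilon^6)$. □

**Proof of Theorem 1.** Let $\Psi=\Phi$ on the ball of radius $3\varepsilon$, and $\Psi=\varepsilon^2$ outside it. For $|q|\le2\varepsilon$ and any $\xi$,
$$\Psi(q+\xi)\le\Phi(q)+\nabla\Phi(q)\cdot\xi+7|\xi|^2.$$
Inside the ball this follows from smoothness. Outside it, use $|\xi|\ge\varepsilon$ and $|\nabla\Phi(q)|\le6\varepsilon$.

The sampling error $\xi$ has mean zero and $\mathbb E|\xi|^2\le D/N$. Let $m_t$ be the moments of $P_t$, and stop the process when $|m_t|>\varepsilon$. By Lemma 1, each generation adds at most $O^*(\varepsilon^6+1/N)=O^*(1/N)$ to $\mathbb E\,\Psi(m_t)$. On stopping, $\Psi\ge\varepsilon^2/4$. So the probability of stopping before time $T$ is $O^*(T/(N\varepsilon^2))=O^*(TN^{-2/3})$. Otherwise Lemma 1 gives the bound on $Q_1,\dots,Q_T$. □

## 4 An algorithm which attains the bound

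**Theorem 2.** *There is an absolute constant $k_0$ with the following property. For $2^{L/3}\le N\le2^L$ there are an algorithm in SML$(k_0)$ and a time $T^*=N^{2/3+o(1)}$ such that, on a flat landscape and with probability $1-o(1)$, all but $O(\log L)$ variables have $|\mu_i|\ge0.9$ under $Q_{T^*}$.*

At this time the law $(1-1/N)^t$ predicts that almost all diversity remains. In fact at most a fraction $0.19+o(1)$ does.

The idea is as follows. Alternating projections onto a line $p=\varepsilon\alpha$ and the parabola $p=\alpha^2$ converge locally to the crossing $\alpha=\varepsilon$. Slowly raising the slope drags $\alpha$ away from zero. We build both curves from relations between correlations. Such relations relax at rate $\varepsilon^2$, and the small crossing angle costs another factor $\varepsilon^2$, so amplification takes about $\varepsilon^{-4}$ generations. Sampling noise supplies the initial correlations in about $N\varepsilon^2$ generations. The two times agree at $\varepsilon=N^{-1/6}$.

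Put
$$d=\lceil\tfrac14\log_2L\rceil,\qquad\eta=2^{-d},\qquad\varepsilon_s=2^{-\eta s}.$$
The *stages* are the integers $s$ with
$$2^{\sqrt L}N^{-1/6}\le\varepsilon_s\le L^{-2}.\tag{4}$$
They are taken in decreasing order, from $s_0=O(L^{5/4})$ to $s_1$. Within a stage we write $\varepsilon=\varepsilon_s$. The symbol $\tilde O$ hides a fixed power of $\log L$, uniformly in $N$ and $s$.

### 4.1 Moves

Arrange a *block* of $n=\Theta(\log L)$ variables in a line. A *window* consists of $w$ consecutive variables, where $w$ is a constant. A *band distribution* is a positive Markov chain of order $w-1$ on the block. These distributions form an exponential family, whose mean parameters are the moments of the sets lying in a window.

Let $\chi_i=(x_i-\mu_i)/\sqrt{1-\mu_i^2}$ and $\rho_S=\mathbb E\prod_{i\in S}\chi_i$. As coordinates we use the $\arcsin\mu_i$ and the $\rho_S$ with $|S|\ge2$ and $S$ in a window. At a product distribution their score functions are the orthonormal functions $\chi_i$ and $\chi_S=\prod_{i\in S}\chi_i$. The Fisher matrix there is the identity.

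Only points with $|\mu_i|\le0.99$ and $\rho=\tilde O(\varepsilon)$ will be analysed. At such points, the coordinate changes, the Fisher matrix, its inverse and the moves defined next have derivatives $\tilde O(1)$ of each fixed order. To see this, note that each probability is a product of $O(n)$ analytic factors, each bounded away from zero and depending on boundedly many coordinates. On a complex polydisc of radius $n^{-2}$ it changes by a factor $1+o(1)$, so Cauchy's estimates apply.

Let $i,j$ and a set $K$ of one or two further variables lie in a window. The *move* $c=(i,j|K)$ replaces their marginal by
$$P(\mathbf x_K)P(x_i\mid\mathbf x_K)P(x_j\mid\mathbf x_K),$$
and keeps the conditional law of the remaining variables.

A move is a fit (1) with at most $w-1$ parents. Take a complete graph on $K$, and give $i$ and $j$ the parents $K$. Add the rest of the window, each variable having all earlier ones as parents. Then proceed outwards, giving each variable its $w-1$ inward neighbours as parents.

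The move *controls* the sets $W=\{i,j\}\cup X$ with $X\subseteq K$. It replaces $\rho_W$ by
$$\varphi_{c,W}=\mathbb E\big[\chi_X\,\mathbb E(\chi_i\mid\mathbf x_K)\,\mathbb E(\chi_j\mid\mathbf x_K)\big],$$
which is of second order in $\rho$. The *residual* $r_c=(\rho_W-\varphi_{c,W})_W$ vanishes exactly when $x_i$ and $x_j$ are independent given $\mathbf x_K$. For the controlled pair,
$$\varphi_{c,ij}=\begin{cases}\rho_{il}\rho_{jl},&K=\{l\},\\ \rho_{il}\rho_{jl}+\rho_{il'}\rho_{jl'}+\rho_{ill'}\rho_{jll'}+\rho_{ll'}\mathcal B,&K=\{l,l'\}.\end{cases}\tag{5}$$
Here $\mathcal B$ is bilinear in $(\rho_{il},\rho_{il'},\rho_{ill'})$ and $(\rho_{jl},\rho_{jl'},\rho_{jll'})$, with bounded coefficients analytic in $\mu_l,\mu_{l'},\rho_{ll'}$. The second formula holds because the Gram matrix of $1,\chi_l,\chi_{l'},\chi_l\chi_{l'}$ is $I+O(\rho_{ll'})$.

### 4.2 A circuit of correlations

Certain pairs of variables will be called *edges*, and $a$ is the vector of their correlations. The circuit has levels $\ell=0,\dots,H$, where $H=\lfloor\log_2s_0\rfloor\ge d$. Its parts are listed below, with the equations they impose when the residuals vanish and the edges are positive.

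- **Anchor.** Each level has a pair $v,v'$ of new variables. This pair is not an edge.

- **Clamp** on a set $Y$ containing an anchor. Take three new variables $b_1,b_2,b_3$, with edges to all of $Y$. Use the moves $(b,b'|y)$ for any two of them and every $y\in Y$. Also use $(v,v'|b)$ for each of them and every anchor in $Y$. One clamp is placed on each union of two consecutive anchors. All clamp edges then have a common value $\alpha$, and every anchor has correlation $\alpha^2$.

- **Hinge** between pairs $ij$ and $ij'$. Take a new clamp on $j$, $j'$ and a nearby anchor not containing $i$. Use the moves $(i,b_1|j)$ and $(i,b_1|j')$. These impose $\rho_{ij}=\rho_{ij'}$.

- **Wire** from $ij$ to a disjoint pair $i'j'$. Take a new variable $o$ and edges $jo$, $oi'$. Three hinges impose $\rho_{ij}=\rho_{jo}=\rho_{oi'}=\rho_{i'j'}$.

- **Product gate.** Take new variables, with all edges between $\{i,j\}$ and $\{l,l'\}$. The moves $(i,j|l)$ and $(i,j|l')$ impose $a_{il}a_{jl}=a_{il'}a_{jl'}$.

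- **Halving gate.** Take new variables, with all edges between $\{i,j\}$ and $\{l,l',l''\}$. Wire $il$ and $jl'$ to an edge $z$, and the other four edges to a clamp edge. Use the moves $(i,j|l,l')$, $(i,j|l'')$, $(l,l'|i)$ and $(l,l'|j)$. The last two agree, and they make the last two terms in (5) of fourth order. Apart from those terms, the gate imposes $2z\alpha=\alpha^2$.

Level $\ell$ has edges $z_\ell$, $p_\ell$ and, if $\ell<H$, $q_\ell$, each on two new variables. Gates wired to these and to nearby clamp edges impose
$$2z_d\alpha=\alpha^2,\qquad z_{\ell+1}\alpha=z_\ell^2,\qquad q_\ell\alpha=p_{\ell+1}z_\ell .$$

Wires lead to $p_\ell$ from $z_\ell$ and, if $\ell<H$, from $q_\ell$ and $p_{\ell+1}$. In each stage only one of these is switched on. For the others we omit the two moves of the last hinge, but keep its clamp. In stage $s$ the choice is:

- $p_\ell=z_\ell$ if $\ell\ge\lfloor\log_2s\rfloor$;
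- otherwise $p_\ell=q_\ell$ if binary digit $\ell$ of $s$ is 1, and $p_\ell=p_{\ell+1}$ if it is 0.

Finally, a wire from $p_0$ to the anchor of level 0 imposes $p_0=\alpha^2$. Its last hinge is the *closing hinge*.

These equations give $z_\ell=\alpha2^{-\eta2^\ell}$ and $p_0=\alpha2^{-\eta s}$, so $\alpha=\varepsilon$. Call this solution $a^*=a^*(s)$. All its entries are at most $\varepsilon$, and the $p_\ell$ and $q_\ell$ are at most $\varepsilon^{3/2}$. Hence
$$|a^*(s-1)-a^*(s)|=O(\sqrt n\,\eta\varepsilon).\tag{6}$$

Each level needs boundedly many variables and moves, and each move involves only nearby levels. Listing the variables by level gives $n=\Theta(\log L)$ and an absolute constant $w$. By inspection, no edge is controlled, and each set of three or four variables is controlled by at most one move.

A *sweep* $F$ applies all moves of the stage in a fixed order. For a controlled set $W$, let $u_W$ be the $W$-component of the residual of the last move controlling $W$. Replacing $\rho_W$ by $u_W$ gives coordinates $y=(a,u,f)$, where $f$ collects the remaining coordinates. The Jacobian of this change is the identity at $\rho=0$, so the inverse Fisher matrix is $\Gamma=I+\tilde O(\varepsilon)$.

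In these coordinates the pair component of $r_c$ has the form
$$u_W+g_c(a)+h_c(y),\tag{7}$$
and its other components are coordinates of $u$. Here $g_c(a^*)=0$, and $g_c=h_c=0$ for the last move on a pair. By (5), $g_c$ is a quadratic form and $h_c=0$, with two exceptions.

- In the halving gate, $\pm h_c$ consists of the last two terms of (5).
- In the closing hinge, let $(v,v'|b)$ be the last move on the anchor. Up to a common sign,
$$g_c=a_{vb}a_{v'b}a_{v'b_1}-a_{vo}a_{ob_1},\qquad h_c=u_{vv'}a_{v'b_1}.$$

Put $\gamma=\max_c|g_c(a)|$.

**Lemma 2.** *If $|a-a^*|=\tilde O(\eta\varepsilon)$, then $|a-a^*|=\tilde O(\gamma/\varepsilon^2)$, and for every $c$,*
$$\nabla g_c(a)\cdot(a-a^*)=g_c(a)+\tilde O(\eta\gamma).\tag{8}$$

*Proof.* Write $\delta=a-a^*=\zeta a^*+\tau$, where $\tau$ vanishes on one chosen clamp edge. Then $\zeta=\tilde O(\eta)$ and $\tau=\tilde O(\eta\varepsilon)$. Let $\beta$ be the maximum of $|\nabla g_c(a^*)\cdot\tau|/\varepsilon$ over the quadratic forms $g_c$. We first show that $\tau=\tilde O(\beta)$.

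In a clamp, each of the three sums $\tau_{by}+\tau_{b'y}$ is independent of $y$ up to $O(\beta)$. Hence so is each $\tau_{by}$. The anchor moves then give $\tau=O(n\beta)$ on all clamp edges. It follows that $\tau$ changes by $O(n\beta)$ across each active hinge between edges, and that $\tau(z_d)=O(n\beta)$.

The squaring gates give
$$\tau(z_{\ell+1})=(2z^*_\ell/\varepsilon)\,\tau(z_\ell)+O(n\beta).$$
The multiplier is at most 1 for $\ell\ge d$ and at least 1 for $\ell<d$. So errors only add as we move away from level $d$ in either direction. They also only add along the chain of $p_\ell$ and $q_\ell$, whose multipliers are at most 1. This proves $\tau=\tilde O(\beta)$.

For a quadratic form vanishing at $a^*$ we have $g_c(a)=(1+\zeta)\nabla g_c(a^*)\cdot\tau+g_c(\tau)$. Therefore $|\tau|=\tilde O(\gamma/\varepsilon+\eta|\tau|)$, which gives $\tau=\tilde O(\gamma/\varepsilon)$. For the closing hinge,
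$$g_c(a)=\pm\varepsilon^3(1+\zeta)^2\zeta+O(\varepsilon|\tau|),$$
so $\zeta=\tilde O(\gamma/\varepsilon^3)$. This proves the first claim.

For a quadratic form, the error in (8) is
$$g_c(\delta)=\zeta\nabla g_c(a^*)\cdot\tau+g_c(\tau)=\tilde O(\eta\gamma).$$
For the closing hinge it is $O(\varepsilon|\delta|^2+|\delta_{vo}||\delta|)$. This too is $\tilde O(\eta\gamma)$, by the first claim and because $\delta_{vo}=\zeta\varepsilon^2+\tau_{vo}=\tilde O(\gamma/\varepsilon)$. □

### 4.3 Amplifying the correlations

Call $y$ *admissible* if $|\mu_i|\le0.98$, $\rho=\tilde O(\varepsilon)$ and $a-a^*=\tilde O(\eta\varepsilon)$. At such a point the Jacobian $J$ of $r_c$ is within $\tilde O(\varepsilon)$ of the matrix which selects the controlled coordinates.

**Lemma 3.** *A move $c$ takes an admissible point $y$ to*
$$y'=y-\Gamma J^{\mathsf T}\lambda+\tilde O(|r_c|^2),\qquad\text{where }\lambda=r_c+\tilde O(\varepsilon|r_c|).$$
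*In particular, coordinates not controlled by $c$ change by $\tilde O(\varepsilon|r_c|)$.*

*Proof.* Let $P$ and $Q$ be the distributions before and after the move. Then $Q/P=1+O(|r_c|)$, so $y-y'=\tilde O(|r_c|)$.

The distribution $Q$ maximizes $\mathbb E_P\log Q$ over the band distributions with $r_c=0$. So the difference of the mean parameters of $P$ and $Q$ annihilates every variation of the natural parameters tangent to this manifold at $Q$. In other words, it is normal to the manifold in the Fisher metric.

Changing coordinates gives $y-y'=\Gamma J^{\mathsf T}\lambda+\tilde O(|r_c|^2)$ for some $\lambda$. Finally, $r_c(y)=J(y-y')+\tilde O(|r_c|^2)$ and $J\Gamma J^{\mathsf T}=I+\tilde O(\varepsilon)$, which gives the estimate for $\lambda$. □

Fix a reference point $y^*=(a^*,0,f^*)$. Let $I_1$ consist of the coordinates $(a,u)$, and $I_2$ of all coordinates. For $j=1,2$, let $e$ and $\Gamma_j$ be the restrictions of $y-y^*$ and $\Gamma$ to $I_j$. Define
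$$V_j(y)=e^{\mathsf T}\Gamma_j(y)^{-1}e=(1+o(1))|e|^2,\qquad U_j=V_j\circ F^4 .$$

**Lemma 4.** *Let $y$ be admissible, with $f-f^*=\tilde O(\eta\varepsilon)$. A sweep changes $(a,f)$ by $\tilde O(\varepsilon^2)$ and ends with $u=\tilde O(\varepsilon^2)$. Moreover, for a fixed power $\Lambda$ of $\log L$ and for $j=1,2$,*
$$U_j(Fy)\le U_j(y)-\frac{\varepsilon^4}{\Lambda}U_1(y)+\tilde O(\eta^4\varepsilon^6).\tag{9}$$

*Proof.* *Sizes during a sweep.* In the halving gate, each of $\rho_{ll'},\rho_{ill'},\rho_{jll'}$ is a coordinate of $u$ plus a product of two edges times a bounded function of the means. Thus $h_c=\tilde O(\varepsilon|u|+\varepsilon^4)$ for every move.

Put $R=|u|+\gamma+\varepsilon^4$ at the start of a sweep. A move sets its own coordinates of $u$ to $-g_c-h_c$ or to zero, and changes all others by $\tilde O(\varepsilon|r_c|)$. By induction over the $O(n)$ moves, $u$ and all residuals stay $\tilde O(R)$. Also $(a,f)$ changes by $\tilde O(\varepsilon R)$, and each $g_c$ by $\tilde O(\varepsilon^2R)$.

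The last move controlling $W$ sets $u_W=0$, so the sweep ends with $u=\tilde O(\varepsilon R)$. Since $R=\tilde O(\varepsilon)$, the first claim follows. Iterating, after $i\le4$ sweeps we have $u=\tilde O(\varepsilon^{i+1}+\varepsilon\gamma)$, with $\gamma$ evaluated at the current point.

It remains to study the sweep which starts at $\bar y=F^4y$. From now on $\gamma$ and $R$ refer to $\bar y$, where
$$u=\tilde O(\varepsilon\gamma+\varepsilon^5),\qquad R=\tilde O(\gamma+\varepsilon^4)=\tilde O(\varepsilon^2).\tag{10}$$

*One move.* Throughout this sweep $u=\tilde O(\varepsilon^2)$. The halving remainder $h_c$ is therefore $\tilde O(\varepsilon^4)$, and its derivatives in $u$, $a$ and $f$ are $\tilde O(\varepsilon^2)$, $\tilde O(\varepsilon^3)$ and $\tilde O(\varepsilon^4)$ respectively. No other term of (7) depends on $f$. The closing remainder satisfies $\nabla h_c\cdot e=h_c+\tilde O(\eta\varepsilon R)$.

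Let $J_j$ consist of the columns of $J$ in $I_j$. These bounds, (8) and Lemma 3 show that at each move
$$J_je=r_c+\tilde O(\eta R+\varepsilon^4),\qquad e'=e-\Gamma_j(\bar y)J_j^{\mathsf T}\lambda+\tilde O(R^2).$$
So the fixed quadratic form $e^{\mathsf T}\Gamma_j(\bar y)^{-1}e$ changes by
$$-2\lambda\cdot J_je+\lambda^{\mathsf T}J_j\Gamma_j(\bar y)J_j^{\mathsf T}\lambda+\tilde O(\eta R^2)=-|r_c|^2+\tilde O(\eta R^2+\varepsilon^4R).$$

*Summing over the moves.* If $c$ and $c'$ are successive moves on the same pair, the pair residual met by $c'$ is $g_{c'}-g_c+\tilde O(\varepsilon R+\varepsilon^4)$. The last move on each pair has $g_c=0$. Telescoping and (10) give
$$\gamma^2=\tilde O\Big(\sum_c|r_c|^2+\varepsilon^8\Big).$$
Over the sweep, the fixed form therefore changes by at most $-\gamma^2/\Lambda_1+\tilde O(\varepsilon^8)$, where $\Lambda_1$ is a power of $\log L$.

*Updating the metric.* At both ends of the sweep $u=\tilde O(\varepsilon R)$, so $F\bar y-\bar y=\tilde O(\varepsilon R)$. Replacing $\Gamma_j(\bar y)$ by $\Gamma_j(F\bar y)$ costs
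$$\tilde O(\varepsilon R\,\eta^2\varepsilon^2)\le\gamma^2/(2\Lambda_1)+\tilde O(\eta^4\varepsilon^6).$$
Finally, Lemma 2 and (10) give $V_1(\bar y)=\tilde O(\gamma^2/\varepsilon^4+\varepsilon^{10})$. This proves (9). □

The *amplifier* performs $\lceil\varepsilon_s^{-4}/\eta\rceil$ sweeps in each stage $s$, with one move per generation. By (4), it takes at most $N^{2/3}$ generations for large $L$.

**Lemma 5.** *Suppose that initially $|\mu_i|\le0.97$, $|a-a^*(s_0)|\le\eta\varepsilon_{s_0}$, and all other $|\rho_S|\le\eta\varepsilon_{s_0}$. Let each move be fitted to $\Omega(N)$ fresh samples of the current distribution. With probability $1-o(1)$, throughout every stage the state is admissible and the means are within $\tilde O(\varepsilon)$ of their initial values.*

*Proof.* Consider a stage which starts with $|a-a^*|=O(\sqrt n\,\eta\varepsilon)$, all $|\rho_S|\le n\varepsilon$ and all $|\mu_i|\le0.975$. Let $f^*$ be the starting value of $f$, and let $y_t$ be the state after $t$ sweeps.

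Stop if $(a,f)$ moves further than $n\eta\varepsilon$ from $(a^*,f^*)$. Also stop if the sampling error of a window moment exceeds $L/\sqrt N$. By Hoeffding's inequality, the second event has probability $e^{-\Omega(L^2)}$ over the whole stage.

Composing $O(n)$ moves gives first and second derivatives of size $n^{O(n)}$. Write $B$ for factors $2^{o(\sqrt L)}$, which absorb these and all powers of $L$. Before stopping, $y_{t+1}=Fy_t+O(B/\sqrt N)$, and this error is $o(\varepsilon^3)$ by (4). So Lemma 4 applies at every $y_t$.

Expanding in the sampling errors of one sweep gives
$$U_j(y_{t+1})=U_j(Fy_t)+Z_t+O(B/N).$$
Here $Z_t$ is linear in the errors, with coefficients determined by $y_t$, so it is a martingale difference. Since $\nabla V_j=\tilde O(\varepsilon)$, its variance is at most $B\varepsilon^2/N$.

By Kolmogorov's inequality, all partial sums of the $Z_t$ have absolute value at most $\eta^3\varepsilon^2$, except with probability $B/(N\varepsilon^6)\le2^{-5\sqrt L}$. The terms $O(B/N)$ also total at most $\eta^3\varepsilon^2$. Hence, for all $t'\le t$ up to the stopping time or the end of the stage,
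$$U_j(y_t)\le U_j(y_{t'})-\frac{\varepsilon^4}{\Lambda}\sum_{t'\le i<t}U_1(y_i)+\tilde O(\eta^3\varepsilon^2).\tag{11}$$

Take $j=2$ and $t'=0$. Since $U_2(y_0)=O(n\eta^2\varepsilon^2)$, the pair $(a,f)$ stays within $O(\sqrt n\,\eta\varepsilon)$ of $(a^*,f^*)$, and the process does not stop. The same inequality shows that $U_1(y_i)=\tilde O(\eta^3\varepsilon^2)$ for some $i$. Taking $j=1$ and $t'=i$, the stage ends with $|a-a^*|\le\eta\varepsilon$. By (6), the next stage starts close enough to its own solution.

Controlled coordinates $\rho_W$ end a stage at size $\tilde O(\varepsilon^2)$, and the other coordinates move by $O(\sqrt n\,\eta\varepsilon)$. Since $\sum_{s'\ge s}\eta\varepsilon_{s'}=O(\varepsilon_s)$, every $\rho_S$ and the displacement of every mean are $O(\sqrt n\,\varepsilon)$ at the start of each stage. Induction and a union bound over the $O(L^{5/4})$ stages finish the proof. □

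### 4.4 From correlations to diversity loss

The algorithm runs in *epochs*. An epoch uses a *target* variable $\sigma$, a *helper* $\sigma'$ and a block of $n$ further variables. All other variables are isolated. The four values of $(x_\sigma,x_{\sigma'})$ are called *contexts*.

Fix a clamp edge $ij$ of the block. The epoch starts from a product distribution and has four parts.

1. For $T_0=\lceil\eta^3\varepsilon_{s_0}^2N\rceil$ generations, fit an unrestricted band distribution in each context.
2. Run the amplifier in each context.
3. For one generation, use the graph $i\to\sigma\leftarrow j$. This is the *push*.
4. For one generation, use the empty graph.

In parts 1 and 2, $\sigma$ is the parent of $\sigma'$, and both are additional parents of every block variable. So $k_0=w+1$ parents suffice. An epoch lasts $N^{2/3}2^{O(\sqrt L)}$ generations.

Each epoch has a threshold $\theta\in[0.94,0.95]$. The scheduled graph is replaced by the empty graph in the following cases.

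- (a) Some parent configuration is absent from the population.
- (b) It is the first generation of part 2, and one of the $n+2$ variables has population mean at least $\theta$ in absolute value.
- (c) It is part 2 or 3, and the population covariance of $x_i$ and $x_j$ is below $N^{-1/3}$ in absolute value.
- (d) It is the push, and the fit would not increase $|\mu_\sigma|$.

**Lemma 6.** *Suppose the $n+2$ variables start the epoch with $|\mu|\le0.96$. With probability at least $2^{-L^{4/5}}$, either case (b) occurs or the push increases $|\mu_\sigma|$ by at least $L^{-5}$.*

*Proof.* The *special* context is the one in which $\sigma$ has its initially more probable value and $\sigma'$ its less probable value, with ties broken arbitrarily. Its probability $p_*$ lies in $[0.01,0.49]$.

Define $Q^\#$ to have the initial context probabilities. In each context, give it the initial means, the edges $a^*(s_0)$, and all other $\rho_S=0$. In the special context, however, reverse the signs of the edges at $i$. Moves commute with reversing $x_i$, so Lemma 5 applies equally to this sign pattern.

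*Part 1.* Here the fit reproduces the empirical moments $m$ of the sets contained in a window together with $\sigma,\sigma'$. Let $\varepsilon=\varepsilon_{s_0}$, and let $\Delta=\tilde O(\varepsilon)$ be the moments of $Q^\#$ minus the initial moments.

Compare the run with a tilted run, which always samples from the model with moments $m+\Delta/T_0$. In the tilted run, with probability at least $1/2$, the accumulated sampling error stays within $\tilde O(\sqrt{T_0/N})=\tilde O(\eta^{3/2}\varepsilon)$. Switch the tilt off if it exceeds this bound. If it never does, the run ends within this distance of $Q^\#$. The hypothesis of Lemma 5 then holds in all four contexts.

Each sample has likelihood ratio $1+\tilde O(\varepsilon/T_0)$. The relative entropy of the tilted run with respect to the true one is therefore
$$\mathrm{KL}=\tilde O(NT_0\cdot\varepsilon^2/T_0^2)=\tilde O(\eta^{-3})=\tilde O(L^{3/4}).$$
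By data processing, an event of tilted probability at least $1/2$ has true probability at least $\exp(-2\,\mathrm{KL}-2\ln2)$. For large $L$ this exceeds $2\cdot2^{-L^{4/5}}$.

*Part 2.* Suppose part 1 ends in this way, and ignore case (b). With probability $1-o(1)$, the context probabilities, which are martingales, stay within $N^{-1/7}$ of their initial values, and each context always receives $\Omega(N)$ samples. Given these counts the samples are independent, so the conclusion of Lemma 5 holds in every context with probability $1-o(1)$.

Standardize with respect to the whole population. The conditional means of $x_i$ and $x_j$ differ between contexts by $\tilde O(\varepsilon)$. Hence the conditional mean of $\chi_i\chi_j$ is $-(1+o(1))\varepsilon$ in the special context and $(1+o(1))\varepsilon$ in the others. If $\chi_\sigma^*$ is the value of $\chi_\sigma$ in the special context, then
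$$\rho_{ij}=(1-2p_*+o(1))\varepsilon,\qquad\rho_{\sigma ij}=(-2p_*\chi^*_\sigma+o(1))\varepsilon,\qquad\rho_{\sigma i},\rho_{\sigma j}=\tilde O(\varepsilon).$$
In particular, case (c) does not occur. Nor does (a), since all parent configurations have frequency $\Omega(1)$.

*The push.* Now $\varepsilon=\varepsilon_{s_1}=\Theta(L^{-2})$. The push keeps the conditional law of $x_\sigma$, and changes the law of $(x_i,x_j)$ by $-\rho_{ij}\chi_i\chi_jP(x_i)P(x_j)$. The mean of $\chi_\sigma$ therefore changes by
$$-\rho_{ij}\rho_{\sigma ij}+\tilde O(\varepsilon^3)=\big(2p_*(1-2p_*)\chi_\sigma^*+o(1)\big)\varepsilon^2 .$$
This is a step of size $\Omega(L^{-4})$ towards the initially more probable value. Earlier in the epoch $\mu_\sigma$ moved only by $O(N^{-1/7})$, so $|\mu_\sigma|$ increases by at least $L^{-5}$. □

**Proof of Theorem 2.** Make each variable the target in turn, for a *phase* of $\lceil2^{L^{5/6}}\rceil$ rounds. A round contains one epoch for each ordered choice of helper and block. There are $2^{o(L)}$ epochs in all, so they take $T^*=N^{2/3+o(1)}$ generations. Let $\theta$ fall from $0.95$ to $0.94$ in equal steps, one per epoch. After the last epoch, always use the empty graph. The graph then depends only on $t$ and $P_t$.

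The following statements hold up to time $T^*$ with probability $1-o(1)$, by the inequalities of Kolmogorov and Hoeffding.

- For every variable, the sampling errors of its mean sum to at most $N^{-1/7}$ in absolute value over every time interval. The same holds when each error is multiplied by the sign of the current mean.
- No population drawn from a product distribution has a pair covariance as large as $N^{-1/3}$ in absolute value.

Say that a variable *retires* when its population mean is at least $\theta$ in absolute value in the first generation of some part 2. From then on its mean changes only by sampling errors. Indeed, isolation and the fits of part 1 preserve it. The threshold falls by more than $N^{-1/7}$ per epoch, so any epoch using the variable triggers (b). Case (c) then keeps the graph empty until that epoch ends. Retired variables therefore finish with $|\mu|\ge0.9$.

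Call an epoch *eligible* if none of its variables has yet retired. Call it *productive* if a new variable retires, or if the push gains at least $L^{-5}$. Given the past, an eligible epoch is productive with probability at least $2^{-L^{4/5}}$. This follows from Lemma 6, unless one of its variables starts with $|\mu|>0.96$. In that case the variable retires with probability $1-o(1)$.

During its own phase, $\mu_\sigma$ changes only through sampling errors and through pushes which increase $|\mu_\sigma|$. A phase therefore has at most $L+2L^5$ productive epochs.

Suppose $n+2$ variables never retire. In the phase of any one of them, every round contains an eligible epoch. By a Chernoff bound, the probability that a phase has so many eligible epochs but at most $L+2L^5$ productive ones is $o(1/L)$. Thus, with probability $1-o(1)$, all but at most $n+1$ variables retire. □

## 5 The universal population size for the Needle problem

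**Theorem 3.** *Consider the Needle problem on $L$ binary variables, with any position of the needle.*

*(i) Let $k=o(L)$ and $N\ge D^C2^{3L/5}$, with $C$ and $D$ as in Theorem 1. For every algorithm in SML$(k)$ and every fixed $\lambda>0$, the probability that the first $\lambda2^L$ samples miss the needle tends to $e^{-\lambda}$.*

*(ii) Let $k\ge k_0$ and $N\le2^{(3/5-\delta)L}$ for a fixed $\delta>0$. There is an algorithm in SML$(k)$, independent of the needle, which with probability $1-o(1)$ never samples it.*

Thus, above the threshold, every algorithm in the class has the same limiting runtime distribution as random search.

*Proof.* (i) Apply Theorem 1 with $T=\lceil\lambda2^L/M\rceil$. The exceptional probability is at most
$$\lambda D^C2^LN^{-5/3}+D^CN^{-2/3}=o(1).$$
As long as the bound of that theorem holds, each sample is the needle with conditional probability $(1+o(1))2^{-L}$. The claim follows.

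(ii) Use UMDA if $N<2^{L/3}$, and the algorithm of Theorem 2 otherwise. Both are invariant under reversing any variable. We may therefore take the needle $\mathbf z$ to be uniformly random and independent of the flat run.

Under UMDA, $\mathbb E(1-\mu_i^2)$ is multiplied by $1-1/N$ in each generation, and an unfixed variable has $1-\mu_i^2\ge1/N$. After $2LN$ generations all variables are therefore fixed, except with probability at most $LNe^{-2L}=o(1)$. No new vector appears afterwards. If $N<2^{L/3}$, only $O(LN^2)=o(2^L)$ vectors have been sampled by then, which proves the claim in this case.

For larger $N$, the probability of sampling $\mathbf z$ before time $T^*$ is at most
$$MT^*2^{-L}=N^{5/3+o(1)}2^{-L}=o(1).$$
The model $Q_{T^*}$ is a product distribution. By Theorem 2, with probability $1-o(1)$ at least $0.4L$ coordinates of $\mathbf z$ have marginal probability at most $1/20$. In that event
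$$Q_{T^*}(\mathbf z)\le20^{-0.4L}\le2^{-1.7L}.$$
From then on the algorithm is UMDA, under which $Q_t(\mathbf z)$ is a martingale. The expected number of samples of $\mathbf z$ in the next $2LN$ generations is $O(LN^22^{-1.7L})=o(1)$. After these generations all variables are fixed with probability $1-o(1)$. □

## 6 Conclusions

For binary variables and networks with $o(L)$ parents, the universal success guarantee sought in [1] exists. A population of size $2^{(3/5+o(1))L}$ makes every such maximum-likelihood EDA match random search on the Needle problem. Once $k_0$ parents are allowed, the exponent $3/5$ cannot be lowered. Changes of structure can amplify sampling noise after it reaches size about $N^{-1/6}$, and Theorem 1 shows that they cannot do so much earlier.

The constant $k_0$ is large and has not been optimized. For fewer parents the guarantee still holds, but its sharpness is not decided here. The rule of Theorem 2 is also designed to fail. Whether a score-based rule, such as that of BOA, can lose diversity polynomially faster than UMDA is not settled by these results.

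## References

1. Shapiro, J.L.: Diversity loss in general estimation of distribution algorithms. In: Parallel Problem Solving from Nature IX. Springer (2006) 92–101
2. Shapiro, J.L.: Drift and scaling in estimation of distribution algorithms. Evolutionary Computation **13**(1) (2005) 99–123
3. Doerr, B., Zheng, W.: Sharp bounds for genetic drift in estimation of distribution algorithms. IEEE Transactions on Evolutionary Computation **24**(6) (2020) 1140–1149
4. Ben Jedidia, F., Doerr, B., Krejca, M.S.: Estimation-of-distribution algorithms for multi-valued decision variables. arXiv:2302.14420 (2023)
5. Krejca, M.S., Witt, C.: Theory of estimation-of-distribution algorithms. arXiv:1806.05392 (2018)
6. Jangjoo, F., Marsili, M., Roudi, Y.: Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623 (2025)
7. Boege, T.: Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589 (2021)
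8. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numerische Mathematik **72** (1995) 21–37
9. Huber, P.J.: Robust estimation of a location parameter. Annals of Mathematical Statistics **35** (1964) 73–101
10. Amari, S., Nagaoka, H.: Methods of Information Geometry. AMS and Oxford University Press (2000)
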